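# Sparse Spot Networks and Integrated Covariance: A Sharp Threshold for Estimation at a Polynomial Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a sparse *spot* partial correlation network makes the daily integrated covariance of $n$ assets estimable from $m$ intraday returns. The spot concentration matrix is supported on a fixed graph of maximum degree $d\ge3$ and has eigenvalues in $[1,\kappa]$. No smoothness in time is imposed. The answer changes at
$$\kappa_d=\frac{d+2\sqrt{d-1}}{d-2\sqrt{d-1}}.$$
For $\kappa<\kappa_d$, the integrated covariance, its inverse and the minimum variance portfolio can be estimated at a polynomial rate in $(\log n)/m$. For $\kappa>\kappa_d$ and $n$ larger than a fixed power of $m$, every estimator has worst-case spectral error and excess portfolio variance at least $(\log n)^{-C}$, even when the graph is known. If moreover $d\ge p+2$ and $\kappa>\kappa_{p+1}$ for a prime power $p$, no estimator is uniformly consistent. The lower bounds use volatility that switches between observations, or else constant volatility with some assets left out of the panel.

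**Keywords:** Networks, Realized Covariance, Minimax Lower Bounds, Ramanujan Graphs

**JEL:** C13, C14, C58, G11

## 1 Introduction

Estimating a large covariance matrix from one day of high frequency data requires structure. Brownlees, Nualart and Sun (2018) obtain it by assuming that the inverse of the integrated covariance is sparse. They call its support the integrated partial correlation network, and they point out that daily and instantaneous dependence are different notions. Later work also places its sparsity conditions on the inverse of the integrated matrix (Cai, Hu, Li and Zheng, 2020; Koike, 2020; Kim and Oh, 2023).

A model of how assets interact, however, most naturally restricts the spot concentration matrix. Suppose that at every instant each asset is partially correlated with at most $d$ others, always the same ones, while the strengths and signs of the links move during the day. Averaging covariances does not preserve zeros in their inverses, so the integrated network need not be sparse. In this work we ask whether the sparsity of the spot network is still of statistical use.

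If volatility is constant, it is. For any bound $\kappa$ on the condition number, the concentration matrix can then be estimated in spectral norm at rate $\sqrt{(\log n)/m}$ (Cai, Liu and Luo, 2011). We show that time variation makes the answer depend on $\kappa$. Below $\kappa_d$, thresholding a realized covariance estimator achieves a polynomial rate. Above $\kappa_d$, no procedure does once $n$ exceeds a fixed power of $m$. This holds for every $d\ge3$, both for spectral loss and for the variance of the Global Minimum Variance (GMV) portfolio. The threshold is moderate: $\kappa_5=9$ and $\kappa_{10}=4$. Under a slightly stronger condition, which needs $d\ge4$, the error stays bounded away from zero.

The lower bounds are the main contribution. Above the threshold, we build networks of degree $d$ through which two large groups of assets interact *only via their cross-sectional averages*. After time averaging, the concentration matrix contains an exactly rank-one dense block. Its entries are too small for their signs to be learned, yet together they move the optimal portfolio.

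Existing lower bounds for sparse covariance and volatility matrices perturb the target matrix directly (Cai and Zhou, 2012; Tao, Wang and Zhou, 2013). Here each perturbation must be produced by a well-conditioned network of fixed degree. Low-rank terms are also familiar from latent variable graphical models (Chandrasekaran, Parrilo and Willsky, 2012), where they come from a few hidden variables with many neighbours. Our networks have no such variables.

Several ingredients are borrowed. The upper bound combines the polynomial approximation argument of Demko, Moss and Smith (1984) with the thresholding argument of Bickel and Levina (2008); see also Wang and Zou (2010). Writing the inverse of an averaged inverse as a Schur complement is a known device in homogenization (Bourgain, 2018). On an expander, the projection onto constants is a limit of short-range operators, a fact exploited by Higson, Lafforgue and Skandalis (2002). We need an exact version with optimal conditioning. We obtain it from abelian lifts of graphs (Jeronimo et al., 2022) and from commuting left and right Cayley graphs, a structure used in coding theory by Dinur et al. (2022).

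Section 2 sets out the model and the estimator, and Section 3 states the results. Section 4 covers microstructure noise and unobserved assets, and Section 5 concludes. Proofs are in the appendix.

## 2 Methodology

We write $\|A\|$, $\|A\|_F$, $\|A\|_\infty$ and $|||A|||_\infty$ for the spectral, Frobenius, maximum entry and maximum absolute row sum norms. The Euclidean norm is $|x|$. The *degree* of a symmetric matrix is the maximum degree of the graph of its nonzero off-diagonal entries. Positive constants $c,C$ may change between occurrences and never depend on $n$ or $m$.

### 2.1 Model

The $n$ log-prices follow
$$y(t)=\int_0^t\Theta(u)\,dB(u),\qquad t\in[0,1],$$
where $B$ is a Brownian motion and $\Theta$ is predictable and càdlàg. This is the model of Brownlees et al. (2018) with zero drift. Prices are observed at times $k/m$, $k=0,\dots,m$. Set
$$\Sigma(t)=\Theta(t)\Theta(t)^\top,\quad K(t)=\Sigma(t)^{-1},\quad \Sigma^*=\int_0^1\Sigma(t)\,dt,\quad K^*=(\Sigma^*)^{-1}.$$

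**Assumption 1.** *There is a graph $\mathcal G$ on $\{1,\dots,n\}$, of maximum degree at most $d$, such that for all $t$ the spectrum of $K(t)$ lies in $[1,\kappa]$ and $k_{ij}(t)=0$ whenever $i\ne j$ are not adjacent in $\mathcal G$.*

We call $\mathcal G$ the spot network. Throughout, $d\ge3$ and $\kappa>1$ are fixed, and
$$\Delta=d-1,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \alpha=\frac{\log(1/q)}{\log\Delta}.$$
The conditions $\kappa<\kappa_d$, $\Delta q^2<1$ and $\alpha>1/2$ are equivalent.

The GMV weights are $w^*=K^*\mathbf 1/(\mathbf 1^\top K^*\mathbf 1)$. For weights with $\mathbf 1^\top w=1$, the relative excess variance is
$$\mathcal R(w)=\frac{w^\top\Sigma^*w}{w^{*\top}\Sigma^*w^*}-1=(\mathbf 1^\top K^*\mathbf 1)\,(w-w^*)^\top\Sigma^*(w-w^*).$$
Under Assumption 1,
$$\kappa^{-1}n|w-w^*|^2\le\mathcal R(w)\le\kappa n|w-w^*|^2.\tag{1}$$

### 2.2 Estimation

Let $\overline\Sigma=(\overline\sigma_{ij})$ be a symmetric estimator of $\Sigma^*$, and let $\tau$ be a bound on its entrywise error. For the realized covariance, Fan, Li and Yu (2012, Lemma 3) give $P(|\overline\sigma_{ij}-\sigma^*_{ij}|>x)\le Ce^{-cmx^2}$ for $x\le c$ and large $m$. Hence, if $\log n\le cm$, the bound $\tau=C\sqrt{(\log n)/m}$ holds with probability at least $1-1/n$.

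**Thresholded Realized Estimator.** *Set $\hat\sigma_{ij}=\overline\sigma_{ij}1\{|\overline\sigma_{ij}|>2\tau\}$. When $\hat\Sigma=(\hat\sigma_{ij})$ is positive definite, set $\hat K=\hat\Sigma^{-1}$ and $\hat w=\hat K\mathbf 1/(\mathbf 1^\top\hat K\mathbf 1)$.*

The estimator does not use $\mathcal G$.

## 3 Theory

We first describe what remains of the spot network after integration.

**Proposition 1.** *Under Assumption 1, for each integer $r\ge0$ there are symmetric matrices $\Sigma_r$ and $K_r$, vanishing at all pairs whose distance in $\mathcal G$ exceeds $r$, such that*
$$\|\Sigma^*-\Sigma_r\|+\|K^*-K_r\|\le Cq^r.$$

There are at most $d\Delta^{r-1}$ assets at distance $r$ from a given one. Their total absolute weight in a row of $\Sigma^*$ or $K^*$ is therefore at most $C(q\sqrt\Delta)^r$. This is summable when $\kappa<\kappa_d$, which leads to the following.

**Theorem 1.** *Let Assumption 1 hold with $\kappa<\kappa_d$, and set $\gamma=(2\alpha-1)/(2\alpha+1)$. There are constants $c,C$, depending only on $d$ and $\kappa$, with the following property. If $0<\tau\le c$, then on the event $\|\overline\Sigma-\Sigma^*\|_\infty\le\tau$ the matrix $\hat\Sigma$ is positive definite and*
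$$\|\hat K-K^*\|_\infty\le C\tau,\qquad |||\hat\Sigma-\Sigma^*|||_\infty+|||\hat K-K^*|||_\infty\le C\tau^\gamma,\qquad \mathcal R(\hat w)\le C\tau^{2\gamma}.$$

For symmetric matrices the row sum norm dominates the spectral norm, so the middle bound also holds in spectral norm. By the first bound, thresholding $\hat K$ at $C\tau$ selects no false link of the integrated network and retains every link with $|k^*_{ij}|>2C\tau$.

Our main result is that $\kappa_d$ is a barrier for all estimators.

**Theorem 2.** *Let $d\ge3$ and $\kappa>\kappa_d$. There is $C=C(d,\kappa)$ such that the following holds whenever $n\ge Cm^C$. There are a graph $\mathcal G$ and a finite family $\mathcal F$ of deterministic volatility paths, all satisfying Assumption 1 with this graph, such that for any estimators $\tilde K$, $\tilde\Sigma$ and $\tilde w$ with $\mathbf 1^\top\tilde w=1$, each of the losses*
$$\ell=\|\tilde K-K^*\|,\qquad \ell=\|\tilde\Sigma-\Sigma^*\|,\qquad \ell=\mathcal R(\tilde w)$$
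*satisfies*
$$\max_{\mathcal F}P\big(\ell\ge(\log n)^{-C}\big)\ge\tfrac12.$$

Take $n=m^A$ with $A$ a large fixed integer. By Theorems 1 and 2, errors of order $m^{-c}$ are attainable uniformly under Assumption 1 if $\kappa<\kappa_d$, and are not attainable for any $c>0$ if $\kappa>\kappa_d$.

With one more link per asset the logarithm can be removed, for degrees tied to a prime power.

**Theorem 3.** *Let $p$ be a prime power, $d\ge p+2$ and $\kappa>\kappa_{p+1}$. Then the conclusion of Theorem 2 holds with $(\log n)^{-C}$ replaced by a constant $c(d,\kappa)>0$.*

For example, with $d=11$ a polynomial rate is available for $\kappa\le3.7$, while uniform consistency is impossible for $\kappa>4$. By the prime number theorem, the thresholds in Theorems 1 and 3 are both $1+(4+o(1))/\sqrt d$ as $d\to\infty$.

The number $\kappa_d$ is the condition number of the Laplacian of the infinite $d$-regular tree, and this is how it enters the lower bounds. The Laplacian $L$ of a finite connected graph is singular, with $L^+L=I-\Pi$, where $L^+$ is the pseudoinverse and $\Pi$ projects onto constants. Suppose that the graph is a nearly optimal expander with a symmetry of order two. On functions that are odd under that symmetry, $L$ is a sparse matrix with condition number at most about $\kappa_d$. It is thus an admissible spot concentration matrix when $\kappa>\kappa_d$. We assemble the dense matrix $\Pi$ exactly from the inverses of such matrices.

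## 4 Extensions

### 4.1 Microstructure Noise and Asynchronicity

Theorem 1 uses the data only through $\|\overline\Sigma-\Sigma^*\|_\infty$, and $\overline\Sigma$ need not be positive semidefinite. It therefore applies to the two-scales and kernel estimators based on pairwise refresh times, with $\tau$ read off the concentration inequalities in Fan et al. (2012) and Brownlees et al. (2018).

Theorems 2 and 3 persist when each asset is observed with additive noise on a subset of the grid, provided the noise and the observation times are independent of the efficient price and have a fixed law. Such data can be simulated from the noiseless data.

### 4.2 Unobserved Assets

The paths in Theorems 2 and 3 switch many times between observations. The model allows this, but a smoothness condition would exclude it. The same difficulty arises without any time variation when the panel omits part of the market.

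**Corollary 1.** *Let a market of $n$ assets satisfy Assumption 1. Suppose that only a known subset $S$ is observed, and that the targets are $\Sigma^*_{SS}$, its inverse and the GMV portfolio of $S$. Then Proposition 1 and Theorem 1 hold for these targets. For a suitable $S$, Theorems 2 and 3 hold with a family of constant volatility matrices.*

## 5 Conclusions

A sparse spot network makes the integrated covariance estimable at a polynomial rate when the spot condition number is bounded by some $\kappa<\kappa_d$. For $\kappa>\kappa_d$, and $n$ beyond a fixed power of $m$, it does not. In that range, the sparsity of the integrated network assumed in the literature is a substantive further restriction.

We have not treated $\kappa=\kappa_d$, nor shown that the exponent $\gamma$ is optimal. For parameters covered by Theorem 2 but not by Theorem 3, consistency at a logarithmic rate is not ruled out.

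## A Technical Appendix

Set $\mu=(1+\kappa)/2$. Principal submatrices and Schur complements of a matrix with spectrum in $[1,\kappa]$ again have spectrum in $[1,\kappa]$, and Schur complements can be taken in stages. We write $\Pi$ for the orthogonal projection onto constant vectors, in any dimension.

**Proof of Proposition 1.** On $[1,\kappa]$ we have the Chebyshev expansion
$$\frac1x=\frac1{\sqrt\kappa}\Big(1+2\sum_{j\ge1}q^jT_j\Big(\frac{2(\mu-x)}{\kappa-1}\Big)\Big).$$
Its truncation $P_r$ at degree $r$ satisfies
$$\sup_{x\in[1,\kappa]}|x^{-1}-P_r(x)|\le Cq^r.\tag{2}$$
Take $\Sigma_r=\int_0^1P_r(K(t))\,dt$.

For $K^*$, let $\mathcal K$ be multiplication by $K(t)$ on $L^2([0,1];\mathbb R^n)$. Let $J$ embed $\mathbb R^n$ as the constant functions, and let $Q=I-JJ^*$. Since $\Sigma^*=J^*\mathcal K^{-1}J$, block inversion gives
$$K^*=J^*\mathcal KJ-J^*\mathcal KQ\,(Q\mathcal KQ)^{-1}Q\mathcal KJ.$$
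The inverse is taken on the range of $Q$, where $Q\mathcal KQ$ has spectrum in $[1,\kappa]$. For $r\ge2$, define $K_r$ by replacing this inverse with $P_{r-2}(Q\mathcal KQ)$. The error is at most $Cq^r$ by (2). The operators $J$ and $Q$ act on each asset separately, and each factor $\mathcal K$ moves along at most one edge. Hence $K_r$ has the required support. For $r<2$, take $K_r=0$. $\square$

**Proof of Theorem 1.** By Proposition 1, the entries of a row of $\Sigma^*$ or $K^*$ at distance at least $r\ge1$ have Euclidean norm at most $Cq^r$. By the Cauchy–Schwarz inequality, those at distance exactly $r$ have absolute sum at most $C\Delta^{-(\alpha-1/2)r}$. Entries between different components vanish. In particular $|||K^*|||_\infty\le C$.

On the given event, $|\hat\sigma_{ij}-\sigma^*_{ij}|\le3\min(\tau,|\sigma^*_{ij}|)$. Splitting each row at distance $r$ gives
$$|||\hat\Sigma-\Sigma^*|||_\infty\le C\big(\tau\Delta^r+\Delta^{-(\alpha-1/2)r}\big).$$
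Choosing $\Delta^{(\alpha+1/2)r}$ of order $1/\tau$ makes this at most $C\tau^\gamma$.

For small $\tau$ it follows that $\hat\Sigma\succeq I/(2\kappa)$ and, by a Neumann series, that $|||\hat K|||_\infty\le C$. Both bounds on $\hat K-K^*=\hat K(\Sigma^*-\hat\Sigma)K^*$ follow, using $\|\hat\Sigma-\Sigma^*\|_\infty\le3\tau$ for the first. Finally $|\hat w-w^*|\le C\tau^\gamma/\sqrt n$, and (1) bounds $\mathcal R(\hat w)$. $\square$

The lower bounds require five lemmas. The first shows that any number of sufficiently weak links can be routed through a single spare edge at each vertex.

**Lemma 1.** *Fix $\delta>0$. There are $c\in(0,1)$ and $C\ge1$, depending only on $\delta$ and $\kappa$, such that the following holds for all $D\ge1$ with $\eta_D=cD^{-C}$. Let $K_0$ have degree at most $d$ and spectrum in $[1+\delta,\kappa-\delta]$. Let $V$ be symmetric with zero diagonal, at most $2D$ nonzero entries per row, and $\|V\|_\infty\le\eta_D$. Suppose that the rows of $V$ vanish at vertices of degree $d$ in $K_0$.*

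*Then $K_0+V$ is a Schur complement of a matrix $K$ with degree at most $d$, spectrum in $[1,\kappa]$, and dimension at most $CD$ times that of $K_0$.*

**Proof.** Let $W$ be the set of vertices of degree less than $d$, and take $l$ with $4D\le2^l<8D$. Greedy edge colouring gives $V=\sum_{\nu\in\{0,1\}^l}V_\nu$, where each $V_\nu$ is symmetric and has at most one nonzero entry per row.

For each binary word $\nu$ of length $|\nu|\le l$ introduce $z_\nu\in\mathbb R^W$, and for nonempty $\nu$ also $z'_\nu\in\mathbb R^W$. For small $\theta>0$ put $\rho=\mu\theta^{-4l-2}$. Let $A$ be the matrix of the quadratic form
$$\sum_{|\nu|=l}z_\nu^\top(I-\rho V_\nu)^{-1}z_\nu+\sum_{0<|\nu|\le l}|z'_\nu-\theta z_\nu|^2+\sum_{|\nu|<l}|z_\nu-\theta(z'_{\nu0}+z'_{\nu1})|^2 .$$

Under the Gaussian law with precision $A$, the vectors $z_\nu$ with $|\nu|=l$ are independent $N(0,I-\rho V_\nu)$. Each other vector is $\theta$ times the sum of its inputs, plus independent standard noise. For the empty word this gives
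$$\operatorname{Cov}(z_\emptyset)=c_\theta I-\theta^{4l}\rho V,$$
with a scalar $c_\theta\le2$. Let $E$ map the coordinates in $W$ to those of $z_\emptyset$, and set
$$K=\begin{pmatrix}K_0+(\theta^2c_\theta/\mu)I_W&\theta E^\top\\ \theta E&\mu A\end{pmatrix}.$$
Its Schur complement onto the original coordinates is $K_0+V$.

Every new vertex has degree at most three, and each vertex of $W$ gains one edge. If $\rho\eta_D\le1/2$, then
$$\|K-\operatorname{diag}(K_0,\mu I)\|\le C(\theta+\rho\eta_D),$$
with $C$ independent of $D$. Fix $\theta$ small. Then $\rho$ is bounded by a polynomial in $D$, so a suitable $\eta_D=cD^{-C}$ makes the right side at most $\delta$. $\square$

**Definition.** A *filter of order $N$, level $D$ and gain $\beta$* is a matrix $\operatorname{diag}(0,0,M)+V$, indexed by two ports $x,h\in\mathbb R^N$ and at most $DN$ internal variables, with the following properties.

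1. $M$ has degree at most $d$ and spectrum in $[1+\delta,\kappa-\delta]$.
2. $V$ is symmetric with zero diagonal, at most $D$ nonzero entries per row, and $\|V\|_\infty\le\eta_D$. Its rows vanish at vertices of degree $d$ in $M$.
3. The Schur complement onto $(x,h)$ is
$$\begin{pmatrix}-G&\beta\Pi\\ \beta\Pi&-\tilde G\end{pmatrix},\qquad G\mathbf 1=\tilde G\mathbf 1=0.$$

The two ports thus interact only through their averages. The margin $\delta$ will not depend on $N$ or $D$.

The next lemma is a version of a theorem of Jeronimo et al. (2022). We prove it because we also need large girth. Let $\Gamma=(\mathbb Z/2)^k$. Given labels $t_e\in\Gamma$ on the edges of a graph and a character $\chi$ of $\Gamma$, let $A_\chi$ be the adjacency matrix with signs $\chi(t_e)$.

**Lemma 2.** *Fix $\varepsilon>0$. For all large $k$ there are a $d$-regular graph $H$, with at most $k^C$ vertices and girth at least $\log k$, and labels $t_e\in\Gamma$, such that $\|A_\chi\|\le2\sqrt\Delta+\varepsilon$ for every $\chi\ne1$.*

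**Proof.** Let $g=\lceil C_0\log k\rceil$ with $C_0\ge1$. By Erdős and Sachs (1963), there is a $d$-regular graph $H$ of girth at least $g$ on $N_0\le4\Delta^g$ vertices.

Mohanty, O'Donnell and Paredes (2020, Theorem 1.2) prove the following. If every neighbourhood of radius $r\gg(\log\log N_0)^2$ contains at most one cycle, then a uniformly random signing $\sigma$ has $\|A_\sigma\|\le2\sqrt\Delta+o(1)$ with probability tending to one. Hence, for large $k$, the set $\mathcal A=\{\sigma:\|A_\sigma\|\le2\sqrt\Delta+\varepsilon/2\}$ has probability at least $1/2$.

Suppose that $A_\sigma x=\lambda x$ with $|x|=1$ and $|\lambda|>2\sqrt\Delta+\varepsilon$. Put $l=\lfloor g/2\rfloor-1$. Balls of radius $l$ are trees, so $|A_\sigma^l\mathbf e_u|\le(2\sqrt\Delta)^l$ for each coordinate vector $\mathbf e_u$. Therefore
$$\max_u|x_u|\le\omega:=\big(1+\varepsilon/(2\sqrt\Delta)\big)^{-l}.$$
For every $\sigma'\in\mathcal A$,
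$$\varepsilon/2\le|x^\top(A_\sigma-A_{\sigma'})x|\le4\sum_{e=\{u,w\}:\ \sigma_e\ne\sigma'_e}|x_ux_w|.$$
The vector $(|x_ux_w|)_e$ has norm at most $\omega\sqrt d$. So the convex distance from $\sigma$ to $\mathcal A$ is at least $\varepsilon/(8\omega\sqrt d)$.

By the inequality of Talagrand (1995), the convex distance is at least $s$ with probability at most $e^{-s^2/4}/P(\mathcal A)$. Hence
$$P\big(\|A_\sigma\|>2\sqrt\Delta+\varepsilon\big)\le2\exp\big(-\varepsilon^2/(256d\omega^2)\big)<2^{-k}$$
if $C_0$ is large. Now draw the labels independently and uniformly. Each $\chi\ne1$ gives a uniform signing, and a union bound finishes the proof. $\square$

A $d$-regular graph has no spare edge to which a port could be attached. We create one by subdividing an edge, at an arbitrarily small cost in conditioning. Put
$$a=(\sqrt\Delta-1)^2,\qquad b=(\sqrt\Delta+1)^2,\qquad c_*=\sqrt{ab}=\Delta-1,$$
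so that $b/a=\kappa_d$.

**Lemma 3.** *Fix $0<a'<a$ and $b'>b$. There are $\varepsilon>0$ and an integer $r\ge1$ with the following property. Let $A$ be a signed adjacency matrix of a $d$-regular graph of girth greater than $2r+5$, with $\|A\|\le2\sqrt\Delta+\varepsilon$, and let $L=dI-A$. Take two edges $\{u_i,w_i\}$, $i=0,1$, with signs $\sigma_i$, at distance greater than $r$. Put $\psi_i=\mathbf e_{u_i}+\sigma_i\mathbf e_{w_i}$ and $\Psi=(\psi_0,\psi_1)$. Then*
$$M=\begin{pmatrix}L+\Psi\Psi^\top&-\sqrt{c_*}\,\Psi\\-\sqrt{c_*}\,\Psi^\top&c_*I_2\end{pmatrix}$$
*has spectrum in $[a',b']$. Its graph is obtained by inserting a new vertex in each of the two edges. The entry of $M^{-1}$ between the new vertices is $\psi_0^\top L^{-1}\psi_1/c_*$.*

**Proof.** The term $\Psi\Psi^\top$ cancels the two edges in $L$, and the Schur complement of $M$ onto the old vertices is $L$. This gives the last two assertions.

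Take $\varepsilon=\frac12\min(a-a',b'-b)$, so that $L$ has spectrum in $[a-\varepsilon,b+\varepsilon]$. Taking Schur complements in $M-a'I$ and $b'I-M$, it suffices to prove
$$\Psi^\top(L-a'I)^{-1}\Psi\preceq\frac{c_*-a'}{a'}I_2,\qquad \Psi^\top(b'I-L)^{-1}\Psi\preceq\frac{b'-c_*}{b'}I_2.\tag{3}$$

Consider first one edge of the infinite $d$-regular tree, where the signs can be removed by conjugation. For $z>2\sqrt\Delta$, write $z=\Delta\zeta+1/\zeta$ with $0<\zeta<\Delta^{-1/2}$. The entry of $(zI-A)^{-1}$ at distance $j$ is $\zeta^{j+1}/(1-\zeta^2)$. Therefore
$$\psi^\top(zI-A)^{-1}\psi=\frac{2\zeta}{1-\zeta}<\frac2{\sqrt\Delta-1}=\frac{c_*-a}{a}<\frac{c_*-a'}{a'},$$
$$\psi^\top(zI+A)^{-1}\psi=\frac{2\zeta}{1+\zeta}<\frac2{\sqrt\Delta+1}=\frac{b-c_*}{b}<\frac{b'-c_*}{b'}.$$
Use $z=d-a'$ in the first line and $z=b'-d$ in the second. These are the scalar versions of (3), with strict inequality.

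Now approximate $(x-a')^{-1}$ and $(b'-x)^{-1}$ uniformly on $[a-\varepsilon,b+\varepsilon]$ by polynomials of degree $r$. For any such polynomial $P$, the girth and distance conditions make $\Psi^\top P(L)\Psi$ equal to $I_2$ times the corresponding value on the tree. So (3) holds when $r$ is large. $\square$

**Lemma 4.** *Let $\kappa>\kappa_d$. For all large $k$ and all $D\ge k^C$, there is a filter of order $2^k$ and level $D$. Its gain does not depend on $k$ and satisfies $|\beta|\ge cD^{-C}$.*

**Proof.** Choose $a'<a$, $b'>b$, $s>0$ and $\delta>0$ with $[sa',sb']\subset[1+\delta,\kappa-\delta]$. Take $\varepsilon,r$ from Lemma 3, and then $H$ and its labels from Lemma 2.

Fix an edge $e_0=\{u_0,w_0\}$. The edges with an endpoint within distance $r+1$ of $e_0$ form a tree. Adding an element of $\Gamma$ to all labels at one vertex conjugates each $A_\chi$ by a diagonal sign matrix. We may therefore assume that $t_e=0$ on this tree.

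*An exact identity.* Put $L_\chi=dI-A_\chi$ and $\psi_0=\mathbf e_{u_0}+\mathbf e_{w_0}$. For an edge $f=\{u,w\}$, put $\psi_{u,f}=\mathbf e_u+\chi(t_f)\mathbf e_w$. Directly,
$$L_\chi\mathbf 1=2\sum_{e:\ \chi(t_e)=-1}\ \sum_{u\in e}\mathbf e_u,\qquad \sum_{f\ni u}\psi_{u,f}=(2dI-L_\chi)\mathbf e_u .$$
For $\chi\ne1$, multiply both relations by $\psi_0^\top L_\chi^{-1}$. We have $\psi_0^\top\mathbf 1=2$, and $\psi_0^\top\mathbf e_u=0$ for every $u$ in the first sum. Hence
$$\sum_{e:\ \chi(t_e)=-1}\ \sum_{u\in e}\ \sum_{f\ni u}\psi_0^\top L_\chi^{-1}\psi_{u,f}=2d\cdot1\{\chi\ne1\}.\tag{4}$$
For $\chi=1$ the sum is empty, so (4) holds in that case too.

*The internal matrix.* We build one block for each triple $(e,u,f)$ with $t_e\ne0$ and $u\in e\cap f$. The edge $f$ is at distance greater than $r$ from $e_0$. Let $M_\chi$ be the matrix of Lemma 3 formed from $L_\chi$, $\psi_0$ and $\psi_{u,f}$. Each of its entries is a constant times some $\chi(t)$. Replace $\chi(t)$ by the matrix $T_t$ of translation by $t$ on $\mathbb R^\Gamma$. This gives a symmetric matrix $\mathcal M$ whose Fourier blocks are the $M_\chi$.

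Let $U_e$ have the orthonormal columns $(\mathbf e_\xi-\mathbf e_{\xi+t_e})/\sqrt2$, one for each coset $\{\xi,\xi+t_e\}$. Its range is spanned by the characters with $\chi(t_e)=-1$, and each $U_e^\top T_tU_e$ is a signed permutation matrix. The block for our triple is
$$s\,(I\otimes U_e)^\top\mathcal M\,(I\otimes U_e).$$
It has degree at most $d$, and the variables lying over the two inserted vertices have degree two. Only nontrivial characters occur in it, so by Lemma 3 its spectrum lies in $[sa',sb']$. Let $M$ be the direct sum of these blocks.

*The ports.* In each block, couple $x\in\mathbb R^\Gamma$ by $\eta U_e$ to the variables over the vertex inserted in $e_0$. Couple $h\in\mathbb R^\Gamma$ by $\eta U_e$ to those over the vertex inserted in $f$. Couple $x$ directly to $h$ by $\beta I$, where $\beta=2d\eta^2/(sc_*)$.

Eliminating the internal variables subtracts a translation-invariant matrix from the $(x,h)$ block. By Lemma 3 and (4), its Fourier multiplier is $\beta\,1\{\chi\ne1\}$. The resulting block is $\beta I-\beta(I-\Pi)=\beta\Pi$. The diagonal blocks annihilate constants because $U_e^\top\mathbf 1=0$.

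There are at most $Ck^C$ triples, each with at most $Ck^C2^k$ variables. So the counting conditions hold for $D\ge k^C$, after enlarging $C$. Take $\eta$ to be a small constant multiple of $\eta_D$. $\square$

**Lemma 5.** *Let $p$ be a prime power, $d\ge p+2$ and $\kappa>\kappa_{p+1}$. There are filters with a common level $D$ and a common gain $\beta\ne0$, whose orders are even and increase to infinity with bounded consecutive ratios.*

**Proof.** For each large even $l$, Morgenstern (1994, Theorems 4.13 and 5.13) gives $p+1$ generators of $\Gamma=PSL_2(\mathbb F_{p^l})$ whose Cayley graph has adjacency norm at most $2\sqrt p$ on $\mathbf 1^\perp$. Each generator is represented by a nonscalar matrix with both diagonal entries equal to one. For odd $p$, this nonbipartite case requires the indeterminate to be a square modulo the polynomial defining the field. The minimal polynomial of the square of a primitive element meets that requirement.

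Multiply each generator by $\operatorname{diag}(1,-1)$, which lies in $\Gamma$ because $-1$ is a square. The products have trace zero, so they are involutions $s_1,\dots,s_{p+1}$. The norm bound is unchanged, since the adjacency operator has been composed with a permutation.

Let $\lambda_i$ and $\rho_i$ be left and right translation by $s_i$ on $\mathbb R^\Gamma$, and put
$$L=\sum_i(I-\lambda_i),\qquad R=\sum_i(I-\rho_i).$$
These symmetric matrices commute and annihilate constants. On $\mathbf 1^\perp$, both have spectrum in $[(\sqrt p-1)^2,(\sqrt p+1)^2]$. Choose $s$ and $\delta$ so that $s$ times this interval lies in $[1+\delta,\kappa-\delta]$.

Let $U_j$ have the orthonormal columns $(\mathbf e_\xi-\mathbf e_{\xi s_j})/\sqrt2$, one for each pair $\{\xi,\xi s_j\}$. Then $2U_jU_j^\top=I-\rho_j$. The range of $U_j$ lies in $\mathbf 1^\perp$, and each $\lambda_i$ acts on its columns as a signed permutation. Therefore $M_j=sU_j^\top LU_j$ has degree at most $p+1<d$ and spectrum in $[1+\delta,\kappa-\delta]$.

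With $M_L=\bigoplus_jM_j$ and $U=\sqrt{2s}\,(U_1,\dots,U_{p+1})$, we get
$$F:=UM_L^{-1}U^\top=L^+\sum_j(I-\rho_j)=L^+R.$$
Exchanging left and right gives $M_R$ and $\tilde U$ with $\tilde F:=\tilde UM_R^{-1}\tilde U^\top=R^+L$. Thus $F\tilde F=\tilde FF=I-\Pi$.

Take $M=M_L\oplus M_R$, and couple its two parts by $\eta U^\top\tilde U$. Couple $x$ to the first part by $\eta U$, $h$ to the second by $\eta\tilde U$, and $x$ to $h$ by $\beta I$. Eliminating the internal variables subtracts $\eta^2Y$ from the port block, where the resolvent identity gives
$$Y=\begin{pmatrix}I&\eta F\\ \eta\tilde F&I\end{pmatrix}^{-1}\begin{pmatrix}F&0\\0&\tilde F\end{pmatrix}=\frac1{1-\eta^2}\begin{pmatrix}F&-\eta(I-\Pi)\\-\eta(I-\Pi)&\tilde F\end{pmatrix}.$$
With $\beta=-\eta^3/(1-\eta^2)$, the $(x,h)$ block becomes $\beta\Pi$. The counting conditions hold with $D$ depending only on $p$, and we take $\eta$ to be a small constant. The orders are $p^l(p^{2l}-1)/\gcd(2,p-1)$. $\square$

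**Proof of Theorems 2 and 3.** For Theorem 2, use the filters of Lemma 4 with orders at most $n$ and common level $D=\lceil(\log n)^C\rceil$. For Theorem 3, use those of Lemma 5, with constant $D$. In both cases the available orders are even and have bounded consecutive ratios, and $|\beta|\ge cD^{-C}$. We prove a lower bound $cD^{-C}$ for each loss.

Let $N_2$ be the least available order with $N_2\ge C_1m$. Let $N_1$ be the largest with $C_2D^2N_1N_2\le n$. Here $C_1$ and $C_2$ are large constants. If $n\ge Cm^C$ with $C$ large, then
$$N_1\ge\sqrt n,\qquad N_1N_2\ge cn/D^2.$$

*The spot network.* Take three vectors $x^1,x^2,h$ indexed by $(j,i)\in[N_1]\times[N_2]$, with diagonal entries $\mu$. For each $i$, join $x^1(\cdot,i)$ to $h(\cdot,i)$ by a filter of order $N_1$. For each $j$, join $x^2(j,\cdot)$ to $h(j,\cdot)$ by a filter of order $N_2$, with both ports relabelled by a permutation $\pi_j$ to be chosen later.

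Apply Lemma 1, and add isolated vertices with diagonal entry $\mu$. For $C_2$ large, this gives an $n\times n$ matrix $K$ with degree at most $d$ and spectrum in $[1,\kappa]$. Let $\mathcal G$ be its graph. We call the coordinates of $x^1$ and $x^2$ *visible*.

Write $\Pi_1=\Pi\otimes I$ and $\Pi_2=I\otimes\Pi$. Let $G_1,\tilde G_1,G_2,\tilde G_2$ be the diagonal terms of the two filters, with a superscript denoting relabelling. The Schur complement of $K$ onto $(x^1,x^2,h)$ is
$$\begin{pmatrix}\mu I-G_1\otimes I&0&\beta\Pi_1\\0&\mu I-\bigoplus_jG_2^{\pi_j}&\beta\Pi_2\\ \beta\Pi_1&\beta\Pi_2&Z\end{pmatrix},\qquad Z=\mu I-\tilde G_1\otimes I-\bigoplus_j\tilde G_2^{\pi_j}.$$
In particular $|\beta|\le\kappa$. Since $\tilde G_2\mathbf 1=0$, we have $Z^{-1}\Pi_2=(\mu I-\tilde G_1)^{-1}\otimes\Pi$. Since $\tilde G_1\mathbf 1=0$, it follows that $\Pi_1Z^{-1}\Pi_2=\mu^{-1}\Pi\otimes\Pi$.

Put $f_i=N_1^{-1/2}\mathbf 1\otimes\mathbf e_i$ and $\Lambda_{ii'}=f_i^\top Z^{-1}f_{i'}$. Eliminating $h$, the Schur complement $K^{\rm vis}$ onto the visible coordinates has the blocks
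$$K^{\rm vis}_{11}=\mu I-G_1\otimes I-\beta^2\,\Pi\otimes\Lambda,\qquad K^{\rm vis}_{12}=-\frac{\beta^2}{\mu}\,\frac{\mathbf 1\mathbf 1^\top}{N_1N_2}.\tag{5}$$

*Choice of the permutations.* We claim that they can be chosen so that
$$\Lambda=a_1I+a_2\Pi+\Xi,\qquad|a_2|\le1,\qquad\|\Xi\|_F\le\frac1{8\kappa\mu}.\tag{6}$$
Draw them independently and uniformly. Then $\mathbb E\Lambda$ commutes with all permutation matrices and has spectrum in $[0,1]$. So $\mathbb E\Lambda=a_1I+a_2\Pi$ with $|a_2|\le1$.

Let $\phi_i=Z^{-1}f_i$. The matrix $Z^{-1}$ is a block of the inverse of the principal submatrix of $K$ on the nonvisible coordinates. By (2), it is within $Cq^r$ in spectral norm of a matrix of bounded norm with at most $d^{r+1}$ nonzero entries per row. Taking $r=\lfloor\log N_1/(2\log d)\rfloor$ gives, for every choice of permutations,
$$\max_{j,i'}|\phi_i(j,i')|\le C\big(d^{r/2}N_1^{-1/2}+q^r\big)\le CN_1^{-c}.$$

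Resampling $\pi_j$ changes $Z$ into $Z'=Z+V_j$, where $V_j$ is supported on the coordinates $(j,\cdot)$ and $\|V_j\|\le\kappa$. The identity
$$Z'^{-1}-Z^{-1}=-Z^{-1}\big(V_j-V_jZ'^{-1}V_j\big)Z^{-1}$$
shows that $\Lambda_{ii'}$ changes by at most $C|\phi_i(j,\cdot)|\,|\phi_{i'}(j,\cdot)|$. Since $|\phi_{i'}|\le1$, the Efron–Stein inequality gives
$$\operatorname{Var}(\Lambda_{ii'})\le C\,\mathbb E\sum_j|\phi_i(j,\cdot)|^2|\phi_{i'}(j,\cdot)|^2\le CN_2N_1^{-2c}.$$
Hence $\mathbb E\|\Lambda-\mathbb E\Lambda\|_F^2\le CN_2^3N_1^{-2c}$. As $N_2\le Cm$ and $N_1\ge\sqrt n$, this proves (6) when $n\ge Cm^C$ with $C$ large. Fix such permutations.

*The volatility paths.* Consider vectors $v=(u,-u)$ with $u\in\{\pm1\}^{N_2/2}$. By Hoeffding's inequality and greedy selection, there are at least $e^{N_2/16}$ of them with pairwise inner products at most $N_2/2$. For each selected $v$, let $S_v$ be the diagonal matrix that multiplies the coordinate $x^1(j,i)$ by $v_i$ and fixes all the others.

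Divide every sampling interval into equal parts, one for each diagonal sign matrix $S$ that fixes the visible coordinates. On the part belonging to $S$, set
$$K(t)=SS_vKS_vS,\qquad\Theta(t)=K(t)^{-1/2},$$
taking right-continuous versions. These paths form $\mathcal F$. They all satisfy Assumption 1 with the graph $\mathcal G$.

Averaging over $S$ preserves the visible block of the covariance and its diagonal, and removes every other entry. The $m$ returns are therefore independent $N(0,\Sigma^*_v/m)$. The matrix $K^*_v$ is the direct sum of $K^{\rm vis}$, conjugated by the signs $v$, and a diagonal matrix that does not depend on $v$.

*The paths cannot be identified.* The terms $\mu I-G_1\otimes I$ and $\Pi\otimes a_1I$ are unchanged by conjugation by the signs, and so is the $(2,2)$ block. By (5) and (6),
$$\|K^*_v-K^*_{v'}\|_F\le C.$$
All spectra lie in $[1,\kappa]$, so the Kullback–Leibler divergence between any two laws of the data is at most $Cm$. By Fano's inequality, every procedure for selecting $v$ errs, under some $v$, with probability at least
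$$1-\frac{16(Cm+\log2)}{N_2}\ge\frac12,$$
provided $C_1$ is large.

*The targets are separated.* Let $v\ne v'$, so that $|v-v'|^2\ge N_2$. The $(1,2)$ block in (5) gives
$$\|K^*_v-K^*_{v'}\|\ge\frac{\beta^2}{\mu}\frac{|v-v'|}{\sqrt{N_2}}\ge\frac{\beta^2}\mu,\qquad \|\Sigma^*_v-\Sigma^*_{v'}\|\ge\frac{\beta^2}{\mu\kappa^2}.$$

For the portfolios, project the $x^1$ coordinates of $K^*_v\mathbf 1$ onto the subspace $\{\mathbf 1\otimes f:f\perp\mathbf 1\}$. Using (5), (6), $G_1\mathbf 1=0$ and $\Pi v=0$, the projection is
$$-\frac{\beta^2}\mu\,\mathbf 1\otimes(v+r_v),\qquad|r_v|\le\mu\|\Xi\|\sqrt{N_2}\le\frac{\sqrt{N_2}}{8\kappa}.$$
The normalizers $n_v=\mathbf 1^\top K^*_v\mathbf 1$ lie in $[n,\kappa n]$. Since $v^\top v'\le N_2/2$,
$$\Big|\frac v{n_v}-\frac{v'}{n_{v'}}\Big|^2\ge N_2\Big(\frac1{n_v^2}+\frac1{n_{v'}^2}-\frac1{n_vn_{v'}}\Big)\ge\frac{3N_2}{4\kappa^2n^2}.$$
Consequently
$$|w^*_v-w^*_{v'}|\ge\frac{\beta^2\sqrt{N_1N_2}}{\mu\kappa n}\Big(\frac{\sqrt3}2-\frac14\Big)\ge\frac{c\beta^2}{D\sqrt n}.$$

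Given an estimator, select the $v$ whose target is nearest to it. Whenever this selection is wrong, the estimation error is at least half the separation. By the previous step and (1), the spectral losses are then at least $c\beta^2$, and the excess variance is at least $c\beta^4/D^2$. Each of these is at least $cD^{-C}$, which proves both theorems. $\square$

**Proof of Corollary 1.** In the proof of Proposition 1, let $J$ embed $\mathbb R^S$ as the constant functions supported on $S$. Then $J^*\mathcal K^{-1}J=\Sigma^*_{SS}$, and $Q$ still acts on each asset separately. The proofs of Proposition 1 and Theorem 1 go through, with distances measured in $\mathcal G$ and with $|S|$ in place of $n$ in (1).

For the lower bounds, let $S$ be the set of visible coordinates and take $K(t)\equiv S_vKS_v$. The integrated concentration matrix of the panel is $K^{\rm vis}$ conjugated by the signs $v$. The last two steps of the preceding proof apply, again with $|S|=2N_1N_2$ in place of $n$. $\square$
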